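# MERGING ANSWERS AT MAXIMUM EFFORT: A PROOF WITHOUT COVARIANCE MATRICES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Paying agents for agreement can reward hard work while discouraging them from passing on what they learn. A recent theorem shows that, in a symmetric signal model, every nonconstant partition of the answers supports a strict maximum-effort equilibrium above an explicit reward. We give a simpler proof of the full statement. Each signal is generated as either knowledge or a guess. Guesses cancel from the score, and what remains is at most the probability of one event that no reporting rule can affect. This single bound gives the best report, its uniqueness and the reward threshold.

## 1 INTRODUCTION

A requester who cannot check answers can still compare them. Multi-task peer prediction pays an agent for matching a peer on a shared question and charges her for matching on unrelated questions (Dasgupta & Ghosh, 2013; Shnayder et al., 2016). Truthful play can maximize these payments without being the only stable behavior. Theorem 3 of Anonymous (2026), which also appears in Witt & Klinger (2026), makes this precise. At large rewards, agents who work at maximum effort and merge answers in a common way are in strict equilibrium. Frongillo et al. (2026) study the related case in which a small report alphabet forces the merging.

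The one existing proof we know of is already short (Anonymous, 2026, Appendix C). It follows the covariance method of Shnayder et al. (2016). It computes the signal covariance matrix, multiplies by the merging matrix, compares three kinds of entries in each row, and sums the row maxima. This note asks: **can the equilibrium and its threshold be obtained without computing what each report earns?**

They can. An agent gains only when she and her peer both know the answer, and the peer's signal on the unrelated question falls in a different cell. Following the convention collects that gain every time and never incurs a loss. The best score is therefore the probability of this event.

The ingredients are old. Know-or-guess models come from the study of inter-rater reliability, which also relates chance-corrected agreement to the probability of knowing (Perreault & Leigh, 1989; Moss, 2023). Bounding a score by discarding its negative part is familiar from truthfulness proofs (Shnayder et al., 2016; Witt et al., 2026). The final concavity step in effort is that of Anonymous (2026). Our contribution is to use the know-or-guess representation to bound all deviations from an arbitrary partition at once. The proof invokes no result from these papers.

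## 2 SIGNALS, REPORTS AND PAYMENTS

**What agents observe.** There are $n\ge2$ agents, and questions are independent. Each question has a true label $Y$, uniform on $[L]=\{1,\dots,L\}$ with $L\ge2$. Effort $s\in[0,1]$ costs $c(s)$. It yields a signal that equals $Y$ with probability $p(s)$ and is otherwise uniform on the wrong labels. Signals are independent given $Y$. Put
$$u(s)=p(s)-\frac1L,\qquad \kappa=\frac{L}{L-1}.$$
The functions $p$ and $c$ are differentiable, $c$ is convex, and $p$ is nondecreasing and concave, with $u(0)=0$, $u(1)>0$ and $p'(1)>0$.

The original theorem further assumes that $c$ is strictly increasing, that $c(0)=0$, and that one of the two curvature conditions is strict. We do not need these assumptions.

**What agents choose.** A strategy is a pair $(F,s)$, where $F(z,b)$ is the probability of reporting $b\in[L]$ on signal $z$. Fix a partition of $[L]$ into $k\ge2$ nonempty cells of sizes $m_1,\dots,m_k$. Let $g:[L]\to[L]$ be constant on each cell and take different values on different cells. The rule "report $g(z)$" is denoted $G$.

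**What agents earn.** Suppose all peers play $(G,1)$. Let $Z$ and $R$ be the remaining agent's signal and report. Let $X$ be a peer's signal on the same question, and $X'$ that peer's signal on another question. At reward $r\ge0$, her expected score and utility are
$$q(F,s)=P\big(R=g(X)\big)-P\big(R=g(X')\big),\qquad U(F,s)=r\,q(F,s)-c(s).\tag{1}$$
Every peer gives the same value, so averaging over peers changes nothing.

## 3 WHY IS EVERY PARTITION STABLE AT A HIGH REWARD?

**Theorem 1** (Strict partition equilibria; Anonymous, 2026, Theorem 3)**.** *Let*
$$K_G=\frac{L^2-\sum_{\ell=1}^k m_\ell^2}{(L-1)^2}.$$
*Then $K_G>0$. If $rK_Gu(1)p'(1)>c'(1)$, then $U(F,s)<U(G,1)$ for every $(F,s)\ne(G,1)$. In particular, at all sufficiently large rewards it is a strict equilibrium for every agent to play $(G,1)$.*

Deviations may randomize, use labels that no peer uses, and change effort and reporting together. Appendix A gives the complete proof.

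**Where the constant comes from.** An agent with effort $s$ can be treated as knowing the label with probability $\kappa u(s)$ and otherwise guessing. Her best score is then a product of three probabilities:
$$K_G\,u(s)u(1)=\underbrace{\kappa u(s)}_{\text{she knows}}\cdot\underbrace{\kappa u(1)}_{\text{her peer knows}}\cdot\underbrace{\Big(1-\sum_\ell m_\ell^2/L^2\Big)}_{\text{two random labels lie in different cells}}.$$
The last factor is the Gini–Simpson index of the partition.

For instance, the three-label example of Anonymous (2026) has $u(1)=0.3$, $c(1)=0.51$, $r=12$ and cell sizes $2$ and $1$. The product is $0.45\cdot0.45\cdot\frac49=0.09$. This gives utility $0.57$, as found there.

**What the proof saves.** Table 1 compares the arguments, counting the calculations that precede each proof. The saving lies in the analysis of the score, where one representation and one chain of inequalities replace the matrix calculations and the case distinction.

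Table 1: Steps in the two proofs. $H$ is the normalized covariance matrix of Anonymous (2026).

| Task | Covariance proof | Appendix A |
|---|---|---|
| Separate effort from reporting | Sum over true labels to find diagonal and off-diagonal covariances | Guesses cancel |
| Find the best report | Compute $HG$ for own-cell, other-cell and unused labels, then maximize each row | One event inclusion |
| Evaluate the best score | Sum the row maxima | Probability of the larger event |
| Find the best effort | Concavity | Concavity |

Anonymous (2026) also notes that the best report can be found from covariance signs and zero row sums. That variant covers more signal laws, but it keeps the three cases and does not give the reward threshold.

## 4 DOES THE ARGUMENT NEED IDENTICAL AGENTS OR SEPARATE REPORTS?

It needs neither. This section is not used for Theorem 1.

Let true labels have any law $\pi$ with full support. Agent $i$ picks one setting $a$ from an arbitrary menu, at cost $c_i(a)$, and uses it on $T\ge2$ questions. Independently on each question, she knows the label with probability $\lambda_i(a)$ and otherwise guesses from $\pi$. She observes only her signals. Each report may depend on all $T$ of them and may be withheld, in which case it matches nothing. Frongillo (2026) studies such *joint-task* dependence for the determinant mutual information mechanism.

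Her score is the peer average of the finite-sample excess agreement
$$\widehat q_{ij}=\frac1{T(T-1)}\sum_{t\ne v}\Big(\mathbf 1\{R_i^t=R_j^t\}-\mathbf 1\{R_i^t=R_j^v\}\Big).\tag{2}$$

**Proposition 2** (Unequal agents and joint-task reports)**.** *Suppose all peers of agent $i$ apply $g$ to each signal, and let $\bar\lambda_{-i}$ be their mean probability of knowing. Put $D=1-\sum_C\pi(C)^2$, summing over cells. Her largest expected score at setting $a$ is $\lambda_i(a)\bar\lambda_{-i}D$. If this is positive, a rule attains it exactly when it applies $g$ to every signal whenever her signals do not all lie in one cell.*

Appendix B gives the proof. It follows that common use of $g$ with settings $a_1,\dots,a_n$ is an equilibrium exactly when each $a_i$ maximizes $rD\bar\lambda_{-i}\lambda_i(a)-c_i(a)$. It is not strict among joint-task rules, because reports are unconstrained when all signals share a cell.

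## 5 TOWARD RICHER EFFORT MODELS

**Allow structured errors.** The cancellation uses guesses that are independent across agents and distributed like the true label. It gives no guarantee when agents share mistakes or confuse particular labels.

**Allow effort to vary by question.** The common setting in Proposition 2 matters. Take $L=T=2$, uniform labels and truthful peers. An agent can work on the first question alone and report the opposite label on the second. By (2) she still expects $\lambda_i(a)\bar\lambda_{-i}/2$, the full score, for half the work.

**Conclusion.** Against peers who merge answers, an agent's score is capped by the probability of one event, and following their convention attains the cap. Together with concavity in effort, this proves the partition theorem.

## AI USE STATEMENT

An AI system produced the arguments and text. The proofs have not been machine-checked.

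## REPRODUCIBILITY STATEMENT

Appendices A and B contain complete proofs. No data or computation is required.

## A KNOWING, GUESSING AND THE PARTITION THEOREM

*Proof of Theorem 1.* Generate the signals with independent hidden coins. At effort $s$, an agent *knows*, and receives $Y$, with probability $\kappa u(s)\in[0,1]$. Otherwise she *guesses*, and receives a fresh uniform label. Each wrong label then has probability $(1-\kappa u(s))/L=(1-p(s))/(L-1)$, as the model requires.

Let $B$ be the event that both agent and peer know on the shared question. If either guesses, then $X$ is uniform and independent of $R$, just like $X'$, so the two terms of the score (1) cancel. On $B$ we have $X=Z$. Hence
$$
\begin{aligned}
q(F,s)&=P\big(B,\ R=g(Z)\big)-P\big(B,\ R=g(X')\big)\\
&\le P\big(B,\ R=g(Z)\ne g(X')\big)\\
&\le P\big(B,\ g(Z)\ne g(X')\big)=\kappa^2u(s)u(1)\Big(1-\sum_\ell \frac{m_\ell^2}{L^2}\Big)=K_Gu(s)u(1),
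\end{aligned}\tag{3}
$$
since $Z$ and $X'$ are independent uniform labels given $B$. They can lie in different cells, so $K_G>0$.

For $F=G$, both inequalities are equalities. For $F\ne G$ and $s=1$, the second is strict. Indeed, $\{B,\ R\ne g(Z)\}$ has positive probability, and on this event the independent label $X'$ misses the cell of $Z$ with probability at least $1/L$.

Finally, $V(s)=rK_Gu(1)u(s)-c(s)$ is concave, and the reward condition says $V'(1)>0$. Thus
$$U(F,s)\le V(s)\le V(1)=U(G,1).$$
The second inequality is strict if $s<1$, and the first is strict if $s=1$ and $F\ne G$. The reward condition holds for all large $r$ because $K_Gu(1)p'(1)>0$. ∎

A lottery over strategies averages their utilities, so $(G,1)$ is also the unique best lottery.

**Agreement with the original notation.** Anonymous (2026) writes the score as $\operatorname{tr}(F^\top\Delta G)$, where $\Delta(z,w)=P(Z=z,X=w)-P(Z=z)P(X=w)$. Written out, this is
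$$\sum_b\Big[P\big(R=b,\ g(X)=b\big)-P(R=b)\,P\big(g(X)=b\big)\Big],$$
which is the score in (1). That paper also writes $K_G$ as $\operatorname{tr}(G^\top HG)$, with $H=(LI-\mathbf 1\mathbf 1^\top)/(L-1)^2$. The two expressions agree because the zero–one matrix $G$ has $L$ ones and nonzero column sums $m_1,\dots,m_k$.

## B UNEQUAL AGENTS AND JOINT-TASK REPORTS

*Proof of Proposition 2.* Write $Z^t,R^t$ for the signals and reports of agent $i$. Fix a peer with signals $X^t$ and probability $\lambda_j$ of knowing, and put $\theta=\lambda_i(a)\lambda_j$.

Given all the coins, the $Z^t$ are independent with law $\pi$. The coins are therefore independent of her signals and reports. If both agents know on question $v$, then $X^v=Z^v$. Otherwise $X^v$ has law $\pi$ and is independent of all her signals and reports. With $W$ an independent draw from $\pi$, we obtain
$$P\big(R^t=g(X^v)\big)=\theta\,P\big(R^t=g(Z^v)\big)+(1-\theta)\,P\big(R^t=g(W)\big)$$
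for every $t$ and $v$, including $v=t$.

The last term does not depend on $v$. So the $(t,v)$ summand of (2) has expectation
$$\theta\Big[P\big(R^t=g(Z^t)\big)-P\big(R^t=g(Z^v)\big)\Big]\le\theta\,P\big(R^t=g(Z^t)\ne g(Z^v)\big)\le\theta D.$$
Both inequalities are tight if, almost surely, $R^t=g(Z^t)$ whenever $g(Z^t)\ne g(Z^v)$. For $\theta>0$, the second is tight only in that case.

Averaging over pairs $t\ne v$ and over peers gives the bound, which is attained by applying $g$. If her signals do not all share a cell, then every $t$ has some $v$ with $g(Z^t)\ne g(Z^v)$. If they do, no $t$ has one. This gives the equality condition. ∎
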